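# On the Global Convergence of Natural Actor-Critic in Polynomial Time when Only the Optimal Value is a Two-layer Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for neural actor-critic methods typically require the network to represent the value of every policy visited. They also keep the network near its initialization or leave the cost of training it uncontrolled. We remove both restrictions. Our natural actor-critic algorithm, NAC⋆, has a near-optimal last iterate whenever the single function $Q^*$ is close to a two-layer ReLU network of any width. Its running time is polynomial in the dimension, weight norm, horizon, number of actions, concentrability coefficient and inverse accuracy. It needs no Bellman completeness, action gap or optimization oracle. It does need a restart distribution with limited dependence between coordinates, and a simulator that samples predecessors as well as successors. When each transition changes few coordinates, an ordinary generative model supplies the predecessors. In general they are indispensable: assuming Learning with Errors, no polynomial-time algorithm achieves the same guarantee from a generative model alone.

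## 1 Introduction

**Motivation.** Neural critics are used because they can discover features in high-dimensional state spaces. Gaur et al. (2023) sought a guarantee of this kind for natural actor-critic (NAC). They train a two-layer ReLU critic through the convex program of Pilanci and Ergen (2020) and report a sample complexity of $\tilde O(\epsilon^{-4}(1-\gamma)^{-4})$. That program has exponentially many variables, so their algorithm keeps a random subset and assumes the resulting error is small. They also assume that the network approximates every bounded function. Later work improved the rate in $\epsilon$ by confining the critic to the kernel regime. Whether a near-optimal policy can be *computed* efficiently, just because its value is a small network, remained unresolved.

**Challenges.** There are two obstacles. First, fitting a two-layer network is a non-convex problem. Second, if only $Q^*$ is a network, the values of intermediate policies need not be learnable at all. The usual analysis of NAC bounds the distance between the critic and the value of the current policy, so it does not apply.

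**Approach.** Our critic does not try to evaluate the current policy. It takes one gradient step per iteration on a penalized linear program for which $Q^*$ is feasible under *every* policy. The gradient of this loss is not learnable either, but only its correlations with ReLU neurons and with the current critic matter. These can be matched in polynomial time if the gradient can be queried, and a query requires one step backward through the dynamics. This leads to the question:

> *Can natural actor-critic reach a globally optimal policy in polynomial time if only the optimal action-value function is a two-layer network?*

**Contributions.** The answer depends on the simulator.

- With predecessor sampling, the answer is yes (Theorem 1). The guarantee holds for the last iterate, allows any width, and tolerates misspecification.
- For dynamics that change few coordinates per step, an ordinary generative model suffices. For controlled spin systems of bounded control strength, the coverage assumption also holds automatically (Corollary 2).
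- For general dynamics and an ordinary generative model, the answer is no under Learning with Errors (Theorem 3). This holds with two actions, uniform restarts and constant concentrability.

## 2 Related Works

**Neural actor-critic.** Gaur et al. (2024) and Ganesh et al. (2025) obtain sample complexities $\tilde O(\epsilon^{-3})$ and $\tilde O(\epsilon^{-2})$ for critics near initialization. The closest polynomial-time results are those of Huang et al. (2021), who use a generative model and two-layer networks with full-rank weights. For stochastic transitions they need completeness or an action gap. Table 1 compares the assumptions.

**Realizability of $Q^*$ alone.** Mhammedi et al. (2024) show that this assumption is statistically sufficient given resets and coverability. Their algorithm for that setting is not computationally efficient. Without coverage, the problem is computationally hard even for linear $Q^*$ (Kane et al., 2022). For fixed linear features, approximate linear programming needs only the optimal value to be representable (de Farias and Van Roy, 2003). Our penalty comes from the smoothed version of that program (Desai et al., 2012). Neu and Okolo (2023) pair a linear program with softmax policy updates. Using predecessors goes back at least to prioritized sweeping (Moore and Atkeson, 1993).

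**Learning from queries.** Chen et al. (2021) and Liu (2025) learn two-layer networks of finite width from accurate queries. Diakonikolas et al. (2024) allow arbitrary labels, in time exponential in the width and inverse accuracy. Our gradient estimator adapts three known tools:

- the paired queries of Kushilevitz and Mansour (1993);
- the coordinate sweep used to learn matrix product states (Cramer et al., 2010; Bakshi et al., 2024);
- the boosting argument of Trevisan et al. (2009).

**Lower bounds.** Golowich et al. (2024) use cryptography to separate exploration from regression. Our lower bound holds although coverage is given. It borrows from Foster et al. (2022) the idea of hiding a signal behind extra states in the sampling distribution.

| Reference | Must be representable | Access | Guarantee |
|---|---|---|---|
| Gaur et al. (2023) | All bounded functions | Restarts | Samples, with an assumed bound on training error |
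| Ganesh et al. (2025) | Values of all iterates | Trajectories | Kernel regime |
| Huang et al. (2021) | $Q^*$ with a gap, or completeness | Generative model | Polynomial time, full-rank weights |
| Mhammedi et al. (2024) | $Q^*$ | Local resets | Samples only |
| Theorem 1 | $Q^*$ | Two-way simulator | Polynomial time, any width |
| Theorem 3 | $Q^*$ | Generative model | No polynomial-time algorithm |

*Table 1: Guarantees for stochastic transitions. The coverage assumptions differ between rows.*

## 3 Problem Setup

Consider a discounted MDP with Borel state space $\mathcal S\subseteq[-1,1]^d$, $A\ge2$ actions, transition kernel $P$ and discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. Rewards have mean $r(s,a)$ and are scaled to $[0,1-\gamma]$, so that all values $Q^\pi,V^\pi,Q^*,V^*$ lie in $[0,1]$. Write $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$ and $Pv(s,a)=\mathbb E[v(s')\mid s,a]$, and define

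$$P^\pi Q=P[Q(\cdot,\pi)],\qquad T^\pi Q=r+\gamma P^\pi Q,\qquad TQ=r+\gamma P[\max_aQ(\cdot,a)].$$

Fix a restart distribution $\nu$ on $\mathcal S$, and let $\mu$ be its product with the uniform distribution on actions. Inner products and norms of functions are taken under $\mu$. For a possibly history-dependent policy $\pi$ started from $\nu$, the state occupancy is $d^\pi=(1-\gamma)\sum_t\gamma^t\Pr(s_t\in\cdot)$. We seek a policy with small $V^*(\nu)-V^\pi(\nu)$ that can be executed without the simulator.

For softmax policies, the natural gradient step with critic $Q_k$ is (Agarwal et al., 2021)

$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(\eta Q_k(s,a)).\tag{1}$$

A *two-way simulator* answers two kinds of calls, using fresh randomness each time.

- A **forward call** at $(s,a)$ returns a reward and a next state. This is the usual generative model.
- A **backward call** at $s'$ returns a pair $(s,a)$ and a weight $w\ge0$. When $s'\sim\nu$, these satisfy, for all bounded $\lambda$ and $v$,

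$$\mathbb E[w\,\lambda(s,a)\,v(s')]=\mathbb E_\mu[\lambda\cdot Pv].\tag{2}$$

Running time counts sampling calls and arithmetic operations. Eigendecompositions are charged polynomial cost.

## 4 Proposed Approach

### 4.1 Convex Reformulation of the Critic Step

Let $\sigma(t)=t_+=\max(t,0)$. For $B\ge1$, let $\mathcal N_B$ consist of the networks, of any width,

$$g(s,a)=\sum_iv_i\,\sigma(u_i^\top s+b_i(a)),\qquad\sum_i|v_i|\big(\|u_i\|_1+\max_a|b_i(a)|\big)\le B.$$

This includes networks that take an encoding of the action as input. The critic's loss for a policy $\pi$ is

$$L_\pi(Q)=\mathbb E_\mu Q+\Lambda\,\mathbb E_\mu(T^\pi Q-Q)_+.$$

It is convex in $Q$. Since $T^\pi Q^*\le Q^*$, we have $L_\pi(Q^*)=\mathbb E_\mu Q^*$ for every $\pi$. Thus $Q^*$ is a fixed comparator however the actor moves.

Write $x=(s,a)$ as a vector of $D=d+1$ coordinates, with the action last. Divide $[-1,1]$ into $q\ge A$ equal cells. Let $[x_j]\in\{1,\dots,q\}$ be the index of the cell containing $x_j$, or the index of the action when $j=D$. Define the *product functions*

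$$\mathcal P=\Big\{x\mapsto\prod_{j=1}^Dp_j([x_j])\ :\ p_j\in\mathbb C^q,\ \|p_j\|_\infty\le1\Big\}.$$

Every network in $\mathcal N_B$ is close to a combination of product functions with total weight at most $B$ (Lemma 1). It therefore suffices to estimate the gradient of $L_\pi$ accurately against $\mathcal P$ and the current critic.

### 4.2 Proposed Natural Actor-Critic Algorithm (NAC⋆)

**Algorithm 1: NAC⋆**

*Input:* number of iterations $K$ and coverage level $c_1\ge1$.

Set $\eta=K^{-1/2}$, $\Lambda=2HAc_1$, $G=2\Lambda AW$, $\alpha=\eta/(3B)$ and $q=\max(A,\lceil2/\alpha\rceil)$. Let $Q_1=0$ and let $\pi_1$ be uniform. For $k=1,\dots,K$:

1. Define a random test $I_k(s,a)$. It makes $K$ forward calls at $(s,a)$, with results $(r_i,s_i')$. It returns 1 if the average of $r_i+\gamma Q_k(s_i',\pi_k)$ exceeds $Q_k(s,a)$, and 0 otherwise.
2. Define a random label $Y_k(s',a')$. It makes a backward call at $s'$, with result $(s,a,w)$, and returns
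$$Y_k(s',a')=\frac{1-\Lambda I_k(s',a')+\Lambda\gamma A\,\pi_k(a'|s')\,w\,I_k(s,a)}{G}.$$
3. Obtain $h_k$ from Algorithm 2 with input $(Y_k,Q_k,\alpha)$.
4. Set $Q_{k+1}=\operatorname{clip}_{[0,1]}(Q_k-\eta h_k)$, and obtain $\pi_{k+1}$ from (1).

*Output:* $\pi_{K+1}$.

**Algorithm 2: Gradient Estimation**

*Input:* labels $Y$, a function $Q$ and accuracy $\alpha$. Start from $h=0$ and repeat:

1. Obtain $\phi$ from Algorithm 3 with labels $(Y-h)/2$ and accuracy $\alpha/4$.
2. For $\varphi\in\{\phi,Q\}$, estimate $\mathbb E[(Y(x)-h(x))\varphi(x)]$, $x\sim\mu$, to within $\alpha/16$. Call the estimate $e_\varphi$.
3. If both estimates have $|e_\varphi|\le3\alpha/16$, return $h$. Otherwise take a violating $\varphi$ and set $h\leftarrow\operatorname{clip}_{[-1,1]}\big(h+\tfrac\alpha8\operatorname{sign}(e_\varphi)\varphi\big)$.

**Algorithm 3: Feature Search**

*Input:* labels $Z$ and accuracy $\alpha'$.

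Set $\tau=\alpha'^2/(48D^2)$, $R=\kappa/\tau$, $M=4D\sqrt R/\alpha'$, $\beta=1/(3qD)$ and $\phi_0=1$. For $j=1,\dots,D$:

1. Let $\psi=\phi_{j-1}\otimes\mathbf e_{[x_j]}$, where $\mathbf e_i$ is a standard basis vector of $\mathbb R^q$. Form a symmetric estimate $\hat\Sigma$ of $\Sigma=\mathbb E_\mu\psi\psi^\top$, accurate to $\beta$ in operator norm.
2. Set $S=\hat\Sigma+2\beta I$ and $\chi=S^{-1/2}\psi$.
3. Let $x\sim\mu$, and obtain $x'$ by redrawing $x_{\le j}$ given $x_{>j}$. Form a symmetric estimate $\hat\Gamma$ of $\Gamma=\mathbb E[Z(x)Z(x')\chi(x)\chi(x')^\top]$, accurate to $\tau$ in operator norm.
4. Let the columns of $U$ be the orthonormal eigenvectors of $\hat\Gamma$ with eigenvalue above $2\tau$. If there are none, return 0. Otherwise set $\phi_j=U^\top\chi\cdot\mathbf 1\{\|U^\top\chi\|\le M\}$.

*Output:* $\phi_D$.

The constants $W$ and $\kappa$ are defined in the next section. The mean of $Y_k$ is a scaled approximate subgradient of $L_{\pi_k}$ at $Q_k$. Algorithm 2 replaces it by an explicit function, built from the features that Algorithm 3 finds. The actor step is exact, because the logits are stored as a sum of critics.

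## 5 Global Convergence Analysis of NAC⋆

### 5.1 Assumptions

**Assumption 1.** Some $g\in\mathcal N_B$ satisfies $\|Q^*-g\|_1\le\epsilon_{approx}$.

This is the only representation assumption. It places no restriction on the dynamics. For any $P$ and any network with $|g|\le(1-\gamma)/4$, the reward $\frac{1-\gamma}2+g-\gamma P[\max_ag]$ gives $Q^*=\frac12+g$.

**Assumption 2.** For every policy $\pi$, the occupancy $d^\pi$ has a density $\rho^\pi$ with respect to $\nu$. Either (a) $\rho^\pi\le C$ for all $\pi$, or (b) $\mathbb E_\nu(\rho^\pi)^2\le C$ for all $\pi$.

Condition (a) is the usual concentrability, and (b) is weaker. To treat both at once, define $\zeta(c)=\sup_\pi\mathbb E_\nu(\rho^\pi-c)_+$. Then $\zeta(C)=0$ under (a), and $\zeta(c)\le C/(4c)$ under (b).

**Assumption 3.** For each $j<d$, the distribution $\nu$ has a density with respect to the product of its marginals on $s_{\le j}$ and $s_{>j}$. Under that product, the density has second moment at most $\kappa$. We can sample from $\nu$ and can redraw $s_{\le j}$ given $s_{>j}$.

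Product distributions have $\kappa=1$. By Jensen's inequality, the moment bound holds whenever the two blocks are independent given a variable with $\kappa$ values. This covers mixtures of products and hidden Markov models.

**Assumption 4.** A two-way simulator is available, and $\mathbb E[w^2\mid s']\le W^2$ for some $W\ge1$.

For example, suppose $s'=F(s,a,\text{noise})$ for a known $F$ that is invertible in $s$. A backward call draws a uniform action and the noise, inverts $F$, and returns the change-of-variables factor as $w$.

### 5.2 Main Result

**Theorem 1.** *Suppose Assumptions 1–4 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 runs in time $\operatorname{poly}(K,d,A,B,\kappa,\log(1/\delta))$, its output can be evaluated at any state in such time, and for every $c_2\ge1$,*

$$V^*(\nu)-V^{\pi_{K+1}}(\nu)\le25H^2A^3Wc_1c_2\Big(\frac1{\sqrt K}+\epsilon_{approx}\Big)+4H^2Ac_2\,\zeta(c_1)+2H\zeta(c_2).$$

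Under Assumption 2(a), take $c_1=c_2=C$ and $K=\lceil(25H^2A^3WC^2/\epsilon)^2\rceil$. This gives

$$V^*(\nu)-V^{\pi_{K+1}}(\nu)\le\epsilon+25H^2A^3WC^2\,\epsilon_{approx}.$$

Under Assumption 2(b), take $c_2=2HC/\epsilon$ and $c_1=4H^2ACc_2/\epsilon$. The two terms involving $\zeta$ then total at most $\epsilon/2$. In either case, for $\epsilon_{approx}$ below an inverse-polynomial threshold, an $\epsilon$-optimal policy is found in time

$$\operatorname{poly}\big(d,\ A,\ B,\ C,\ \kappa,\ W,\ (1-\gamma)^{-1},\ \epsilon^{-1},\ \log(1/\delta)\big).$$

For local dynamics, backward calls need not be supplied separately.

**Corollary 2.** *Let $\mathcal S=\mathcal X^d$ for a finite set $\mathcal X\subset[-1,1]$, and let $\nu$ be uniform.*

1. *If each transition changes at most $t\ge1$ coordinates, then forward calls implement Assumption 4 with $W\le(d|\mathcal X|)^t$.*
2. *Let $\mathcal X=\{\pm1\}$. Suppose each transition picks a uniform coordinate $i$ and redraws it with mean $b_i(s,a)$, where $b$ is an arbitrary unknown function with $\|b(s,a)\|_2\le b_0$. Then Assumptions 2(b), 3 and 4 hold with $C=e^{2b_0^2}$, $\kappa=1$ and $W=d+1$, using only forward calls.*

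In the second case, Assumption 1 is the only remaining assumption. These systems need not have low rank: for $b=0$, the transition matrix has eigenvalue $1-j/d$ with multiplicity $\binom dj$.

For general dynamics, backward calls cannot be dropped. We use Learning with Errors (Regev, 2009) with a quasi-polynomial modulus.

**LWE assumption.** Let $L=\lceil(\log_2n)^2\rceil$ and $N=2^{3L}$. There is a noise distribution on the integers in $[-2^L,2^L]$ with the following property. For a uniform secret $\mathbf k\in\mathbb Z_N^n$, no $\operatorname{poly}(n)$-time algorithm distinguishes samples $(\mathbf x,\langle\mathbf k,\mathbf x\rangle+\text{noise})$, with $\mathbf x$ uniform, from uniform samples, except with negligible advantage. Negligible means $n^{-\omega(1)}$.

**Theorem 3.** *For all large $n$ there is a family of MDPs with $A=2$, $H=O(\log^4n)$ and $d,B\le\operatorname{poly}(n)$. Each member satisfies Assumptions 1, 2(a) and 3 with negligible $\epsilon_{approx}$, $C=512$ and $\kappa=1$, and admits a two-way simulator with $W=512$.*

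*Assume LWE. Any $\operatorname{poly}(n)$-time algorithm that makes only forward calls and outputs a polynomial-time policy has expected suboptimality $\Omega(\log^{-10}n)$ on some member of the family.*

With backward calls, Theorem 1 solves the same instances to accuracy $1/n$ in polynomial time.

## 6 Proof Sketch of Theorem 1

The full proof is in Appendix C. It shows that the averaged critic $\bar Q=\frac1K\sum_kQ_k$ is close to $Q^*$.

**Separating the Error Components.** A function satisfying $TQ\le Q$ lies above $Q^*$. If its mean also matches that of $Q^*$, the two agree. Coverage makes this quantitative, so it suffices to bound the mean of $\bar Q$ plus its expected violation of this inequality.

**Bounding the Error in the Critic Step.** The critic runs online gradient descent on the losses $L_{\pi_k}$. Its regret against $Q^*$ involves each gradient only through its inner product with $Q_k-Q^*$. Algorithm 2 preserves that inner product, even when $h_k$ is far from the gradient in norm.

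**Bounding the Error in the Actor Step.** Update (1) has small regret at every state. The violations of $T^{\pi_k}Q_k\le Q_k$ therefore control the violation of $T\bar Q\le\bar Q$. Finally, $\pi_{K+1}$ is a low-temperature softmax of $\bar Q$, which gives the last-iterate bound.

## 7 Conclusions

Given coverage and a two-way simulator, a two-layer representation of $Q^*$ alone suffices for natural actor-critic to converge globally in polynomial time. Under LWE, a generative model does not suffice. Sampling predecessors thus gives a superpolynomial computational advantage.

**Limitations.** The polynomial has high degree, so the sample bound is worse in $\epsilon$ than kernel-regime bounds. The critic competes with two-layer networks but is itself a different polynomial-size circuit. Assumption 3 excludes some restart distributions. Theorem 3 uses a negligible but nonzero approximation error, and we do not settle the forward-only problem under exact realizability.

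# Appendix

## A Supplementary Results

**(F1) Median of means.** The mean of a random variable with second moment at most $v$ can be estimated to within $t$, with probability $1-\delta$, from $O((1+v/t^2)\log(2/\delta))$ samples. Algorithms 2 and 3 use this estimator.

**(F2) Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). If each $Q_k$ takes values in $[0,1]$ and $\pi_1$ is uniform, then update (1) satisfies, at every $s$,
$$\max_a\sum_kQ_k(s,a)-\sum_kQ_k(s,\pi_k)\le\frac{\log A}\eta+\frac{\eta K}8.$$

**(F3) Performance difference** (Kakade and Langford, 2002). For stationary $\pi$,
$$V^*(\nu)-V^\pi(\nu)=H\,\mathbb E_{d^\pi}[V^*(s)-Q^*(s,\pi)].$$

**(F4) Change of measure.** Let $F(s,a)\in[0,1]$ and $c\ge1$. Since $\rho^\pi\le c+(\rho^\pi-c)_+$,
$$\mathbb E_{d^\pi}\max_aF(s,a)\le cA\,\mathbb E_\mu F+\zeta(c).$$

## B Supporting Lemmas

Call random labels $Y$ *normalized with mean $f$* if separate calls are independent, $\mathbb E\,Y(x)=f(x)$ and $\mathbb E\,Y(x)^2\le1$ for every $x$. In particular, $|f|\le1$.

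**Lemma 1.** *For each $g\in\mathcal N_B$ there is a combination $\tilde g=\sum_l\theta_lp^{(l)}$ with $p^{(l)}\in\mathcal P$, $\sum_l|\theta_l|\le B$ and $\|g-\tilde g\|_\infty\le B/q$.*

**Lemma 2.** *Let $Z$ be normalized with mean $f$. With probability $1-\delta$, Algorithm 3 runs in time $\operatorname{poly}(D,q,\kappa,1/\alpha',\log(1/\delta))$ and returns a real-valued $\phi$ with $\|\phi\|_2\le1$ and*
$$\sup_{p\in\mathcal P}|\mathbb E_\mu fp|\le2|\langle f,\phi\rangle|+\alpha'.$$

**Lemma 3.** *Let $Y$ be normalized with mean $f$, and let $|Q|\le1$. With probability $1-\delta$, Algorithm 2 makes at most $64/\alpha^2$ updates and returns $h$ with $|h|\le1$ and*
$$|\mathbb E_\mu(f-h)p|\le\alpha\quad\text{for all }p\in\mathcal P\cup\{Q\}.$$

**Lemma 4.** *Every $Q$ with values in $[0,1]$ satisfies*
$$\|Q-Q^*\|_1\le\mathbb E_\mu(Q-Q^*)+\Lambda\,\mathbb E_\mu(TQ-Q)_++2H\zeta(c_1).$$

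## C Proof of Theorem 1

Given the earlier iterations, define
$$\lambda_k=\mathbb E\,I_k,\qquad f_k=\mathbb E\,Y_k,\qquad\Delta_k=T^{\pi_k}Q_k-Q_k.$$
The labels $Y_k$ are normalized, because their root mean square is at most $(\Lambda+\Lambda AW)/G\le1$. Apply Lemma 3 at each iteration with failure probability $\delta/K$, and assume that every application succeeds.

**Optimization error.** Clipping to $[0,1]$ does not increase the distance to $Q^*$. Hence
$$\|Q_{k+1}-Q^*\|_2^2\le\|Q_k-Q^*\|_2^2-2\eta\langle h_k,Q_k-Q^*\rangle+\eta^2.$$
Summing over $k$ gives
$$\frac1K\sum_k\langle h_k,Q_k-Q^*\rangle\le\frac1{2\eta K}+\frac\eta2=\eta.\tag{3}$$

**Approximation error.** Take $g$ from Assumption 1 and $\tilde g$ from Lemma 1. Write $Q^*=\tilde g+(g-\tilde g)+(Q^*-g)$. By Lemma 3 and $|f_k-h_k|\le2$,
$$\langle f_k-h_k,Q_k-Q^*\rangle\le\alpha+B\alpha+\frac{2B}q+2\epsilon_{approx}\le\eta+2\epsilon_{approx}.\tag{4}$$

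**Sampling error.** By (2), every bounded $Q$ satisfies
$$G\langle f_k,Q\rangle=\mathbb E_\mu\big[Q+\Lambda\lambda_k(\gamma P^{\pi_k}Q-Q)\big].$$
Apply this to $Q_k-Q^*$. Since $\lambda_k\ge0$ and $T^{\pi_k}Q^*\le Q^*$,
$$G\langle f_k,Q_k-Q^*\rangle\ge\mathbb E_\mu(Q_k-Q^*)+\Lambda\,\mathbb E_\mu[\lambda_k\Delta_k].$$

The test has the form $I_k=\mathbf 1\{\hat\Delta>0\}$, where $\hat\Delta+Q_k$ is an average of $K$ independent variables in $[0,1]$ with mean $\Delta_k+Q_k$. The quantity $(\Delta_k)_+-I_k\Delta_k$ vanishes unless the test errs. In that case it equals $|\Delta_k|\le|\hat\Delta-\Delta_k|$. Since $\mathbb E|\hat\Delta-\Delta_k|\le\eta/2$, we get $\lambda_k\Delta_k\ge(\Delta_k)_+-\eta/2$.

Combining this with (3) and (4),
$$\mathbb E_\mu(\bar Q-Q^*)+\frac\Lambda K\sum_k\mathbb E_\mu(\Delta_k)_+\le2G(\eta+\epsilon_{approx})+\frac{\Lambda\eta}2.\tag{5}$$

**Actor error.** Apply (F2) at the next state and take its expectation. This gives, pointwise,
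$$T\bar Q-\bar Q\le\frac1K\sum_k\Delta_k+\Big(\log A+\frac18\Big)\eta.$$
Insert this and (5) into Lemma 4. Since $\Lambda(\log A+5/8)\le G$,
$$\|\bar Q-Q^*\|_1\le3G(\eta+\epsilon_{approx})+2H\zeta(c_1).\tag{6}$$

**The last iterate.** The policy $\pi_{K+1}\propto\exp(\bar Q/\eta)$ maximizes $\bar Q(s,\pi)$ plus $\eta$ times the entropy of $\pi(\cdot|s)$. So $\bar Q(s,\pi_{K+1})\ge\max_a\bar Q(s,a)-\eta\log A$, and
$$V^*(s)-Q^*(s,\pi_{K+1})\le\eta\log A+2\max_a|\bar Q-Q^*|(s,a).$$
By (F3) and (F4),
$$V^*(\nu)-V^{\pi_{K+1}}(\nu)\le H\eta\log A+2HAc_2\|\bar Q-Q^*\|_1+2H\zeta(c_2).$$
Substituting (6) and $G=4HA^2Wc_1$ gives the stated bound.

**Running time.** Each feature $\phi$ is evaluated by $O(D)$ matrix multiplications of polynomial size. The value $h_k(x)$ is computed from $Q_k(x)$ and at most $64/\alpha^2$ features at the same point $x$. One pass therefore computes $Q_1(x),\dots,Q_K(x)$, and $A$ passes compute any $\pi_k(\cdot|s)$. None of this calls the simulator. Each label costs $2K+1$ simulator calls and $O(KA)$ passes. Lemmas 2 and 3 bound the number of labels by a polynomial. ∎

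## D Proofs of Supporting Lemmas

### D.1 Proof of Lemma 1

By homogeneity, assume $\|u_i\|_1+\max_a|b_i(a)|=1$ for each neuron, so that $\sum_i|v_i|\le B$. Let $\tilde g$ be $g$ evaluated after rounding each state coordinate to the midpoint of its cell. Then $\|g-\tilde g\|_\infty\le B/q$.

Consider the 4-periodic function equal to $(1-|t|)_+$ on $[-2,2]$. Its Fourier coefficients are $a_0=\frac14$ and $a_l=\frac14\big(\frac{\sin(\pi l/4)}{\pi l/4}\big)^2$ for $l\ne0$. They are nonnegative and sum to 1. Shifting the argument by 1 gives
$$\sigma(t)=\sum_{l\in\mathbb Z}a_le^{\mathrm i\pi l(t-1)/2},\qquad|t|\le1.$$
The input to a rounded neuron is a sum of functions of the individual $[x_j]$. Each exponential therefore belongs to $\mathcal P$. ∎

### D.2 Proof of Lemma 2

Suppose first that every estimate has its stated accuracy.

**The dimension stays bounded.** We have $\Sigma+\beta I\preceq S\preceq\Sigma+3\beta I$. Thus $\mathbb E\chi\chi^\top\preceq I$, and so $\mathbb E\phi_j\phi_j^\top\preceq I$. Both $\chi$ and $\phi_j$ depend only on $x_{\le j}$.

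Let $m(z)=\mathbb E[f\chi\mid x_{>j}=z]$. Conditional independence gives $\Gamma=\mathbb E\,mm^\top$. Let $\varrho(y,z)$ be the density of $\mu$ with respect to the product of the marginals of $y=x_{\le j}$ and $z=x_{>j}$. For $j\ge d$ it equals 1. For any unit vector $v$, Cauchy–Schwarz gives
$$|v^\top m(z)|^2=\big|\mathbb E_y[f(y,z)\varrho(y,z)\,v^\top\chi(y)]\big|^2\le\mathbb E_y\,\varrho(y,z)^2.$$
Taking the supremum over $v$ and averaging over $z$ shows $\operatorname{tr}\Gamma\le\kappa$.

By Weyl's inequality, $U$ has no more columns than $\Gamma$ has eigenvalues above $\tau$. So it has at most $R$ columns. At $j=D$, the vector $m$ is constant and $\Gamma$ has rank at most one. The output is therefore scalar, with $\|\phi\|_2\le1$.

**Correlation is preserved.** Fix $p\in\mathcal P$, and let $p_{>j}$ be the product of its factors after the $j$th. Set $\theta_0=1$. At step $j$, define
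$$v=S^{1/2}(\theta_{j-1}\otimes p_j),\qquad\theta_j=U^\top v,\qquad u=v-U\theta_j.$$
Then $v^\top\chi=(\theta_{j-1}^\top\phi_{j-1})\,p_j([x_j])$, and
$$\|v\|^2\le\mathbb E|\theta_{j-1}^\top\phi_{j-1}|^2+3\beta q\|\theta_{j-1}\|^2\le(1+1/D)\|\theta_{j-1}\|^2.$$
So $v$, $u$ and $\theta_j$ always have norm at most $\sqrt e<2$.

Let $E_j=\mathbb E[f\,(\theta_j^\top\phi_j)\,p_{>j}]$, so that $E_0=\mathbb E fp$. We have
$$E_{j-1}-E_j=\mathbb E[(u^\top m)\,p_{>j}]+\mathbb E\big[f\,(\theta_j^\top U^\top\chi)\,\mathbf 1\{\|U^\top\chi\|>M\}\,p_{>j}\big].$$

The vector $u$ lies in the span of the discarded eigenvectors, so $u^*\Gamma u\le3\tau\|u\|^2$. The first term thus has modulus at most $2\sqrt{3\tau}=\alpha'/(2D)$.

Markov's inequality gives $\Pr(\|U^\top\chi\|>M)\le R/M^2$. By Cauchy–Schwarz, the second term has modulus at most $2\sqrt R/M=\alpha'/(2D)$.

Summing over $j$ gives $|E_0|\le|E_D|+\alpha'\le2|\langle f,\phi\rangle|+\alpha'$. If the algorithm returns 0 at step $j$, the same argument applies with $E_j=0$.

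**Estimation.** The matrices have dimension at most $Rq$. We have $\|\psi\|\le M$ and $\|\chi\|^2\le M^2/\beta$, so each sampled entry has second moment at most $M^4/\beta^2$. Use (F1) to estimate each entry to within $\min(\beta,\tau)/(Rq)$, and symmetrize. A union bound over entries and steps completes the proof. ∎

### D.3 Proof of Lemma 3

The labels $(Y-h)/2$ are normalized with mean $(f-h)/2$. By Lemma 2,
$$\sup_{p\in\mathcal P}|\mathbb E(f-h)p|\le2|\langle f-h,\phi\rangle|+\alpha/2.$$
When the algorithm stops, both tested correlations are at most $\alpha/4$ in absolute value, which gives the conclusion.

At an update, the chosen correlation has absolute value at least $\alpha/8$ and has the sign of its estimate. Since $\|\varphi\|_2\le1$ and $|f|\le1$, the quantity $\|f-h\|_2^2$ falls by at least $2(\alpha/8)^2-(\alpha/8)^2=\alpha^2/64$. It starts at no more than 1.

The variables averaged in step 2 have second moment at most 4. Apply (F1) and a union bound over the rounds. ∎

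### D.4 Proof of Lemma 4

Let $\pi^*$ be a stationary optimal policy, and let $F=(TQ-Q)_+\in[0,1]$. Since $T^{\pi^*}Q\le TQ$,
$$Q^*-Q\le\gamma P^{\pi^*}(Q^*-Q)+F.$$
Iterating gives
$$(Q^*-Q)_+\le\sum_{t\ge0}\gamma^t(P^{\pi^*})^tF.\tag{7}$$
Apply (F4) to the policy that takes one uniform action and then follows $\pi^*$. This yields
$$\mathbb E_\mu(Q^*-Q)_+\le H\big(c_1A\,\mathbb E_\mu F+\zeta(c_1)\big).$$
The lemma follows from $|Q-Q^*|=(Q-Q^*)+2(Q^*-Q)_+$. ∎

## E Proof of Corollary 2

**Part 1.** Let $W$ be the size of a Hamming ball of radius $t$. Given $s'$, draw $s$ uniformly from the ball around $s'$, draw $a$ uniformly, and make a forward call. Return $w=W$ if the call lands at $s'$, and $w=0$ otherwise. Then
$$\mathbb E[w\lambda(s,a)\mid s']=\frac1A\sum_{s,a}\lambda(s,a)P(s'|s,a).$$
For uniform $\nu$, this is (2).

**Part 2.** Only Assumption 2(b) remains to be checked. Fix a policy. Let $\rho$ and $\rho'$ be the state densities at two consecutive times. Let $\bar b(s)$ be the conditional mean of $b(s,a)$ given the current state, and let $\mathbb E_i$ average over coordinate $i$. Then
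$$\rho'=\frac1d\sum_i\big(\mathbb E_i\rho+s_i\,\mathbb E_i[\rho\bar b_i]\big).$$
Put $X=\mathbb E_\nu\rho^2$ and $X'=\mathbb E_\nu\rho'^2$. The two parts of each summand are orthogonal, so convexity gives
$$X'\le X-\frac1d\sum_i\|\rho-\mathbb E_i\rho\|_2^2+\frac{b_0^2}dX.$$

The logarithmic Sobolev inequality on the cube (Gross, 1975) states that
$$\mathbb E[\rho^2\log(\rho^2/X)]\le2\sum_i\|\rho-\mathbb E_i\rho\|_2^2.$$
Under the density $\rho^2/X$, the mean of $1/\rho$ is $1/X$. By Jensen's inequality, the left side is therefore at least $X\log X$. It follows that
$$\log X'\le\Big(1-\frac1{2d}\Big)\log X+\frac{b_0^2}d.$$
Since $X=1$ initially, induction gives $X\le e^{2b_0^2}$ at all times. By convexity, the same bound holds for the discounted occupancy. ∎

## F Proof of Theorem 3

The value of a state will be determined by an encrypted level. That value is paid out in small installments, each behind a combination lock. At a random state, the visible prize is independent of the level, and the difference is carried forward in encrypted form.

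### F.1 Construction

Let $\ell=L+2$ and $1-\gamma=1/(4\ell^2)$. There are $2\ell L+1$ stages. Each has one *entry* layer, $L$ *lock* layers and one *payout* layer. The total number of layers is $\mathcal T=O(L^3)$.

**States.** A state consists of a layer $t\in\{1,\dots,\mathcal T\}$, a tag in $\{1,\dots,2^{L+2}\}$, and a ciphertext $(\mathbf x,b)\in\mathbb Z_N^{n+1}$ written in binary. The layer and the tag are single coordinates scaled to $[0,1]$. The distribution $\nu$ is uniform, so $\kappa=1$. The actions are 0 and 1.

**Labels.** Define a distribution on levels $y\in\{-L,\dots,L\}$ by $m(y)=2^{-|y|-2}$ for $y\ne0$, with the remaining mass at 0. Partition $\mathbb Z_N$ into intervals indexed by $(y,\xi,\omega)$, where $\xi,\omega\in\{0,1\}$. The interval $(y,\xi,\omega)$ has length $Nm(y)/4$.

Each layer has an independent uniform key $\mathbf k_t$. It also has an independent uniformly random partition of the tags into four equal classes, indexed by $(p,c)\in\{0,1\}^2$. These choices specify a member of the family.

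The labels of a state are the index $(y,\xi,\omega)$ of the interval containing $b-\langle\mathbf k_t,\mathbf x\rangle$, and the class $(p,c)$ of its tag. Under $\nu$, they have probability $m(y)/16$ within each layer.

**Transitions.** A transition chooses new labels and then draws a uniform state with those labels in the next layer. In every case, $\omega'=c'$ is a fresh fair bit.

- *Entry:* $\xi'=p'=\mathbf 1\{y\ge0\}$ and $y'=y-(2\xi'-1)$.
- *Lock:* $y'=y$, $\xi'=\xi\,\mathbf 1\{a=\omega\}$ and $p'=p\,\mathbf 1\{a=c\}$.
- *Payout:* let $v=y+2(\xi-p)$. Set $y'=v+\operatorname{sign}(v)$ with probability $|v|/\ell$, and $y'=v$ otherwise. Clip $y'$ to $[-L,L]$, and set $\xi'=p'=0$.

The final payout layer instead restarts at a uniform state of layer 1.

**Rewards.** Set $\varepsilon_1=(1-\gamma)/4$. Let $\varepsilon_{t+1}=\varepsilon_t/\gamma$, except that $\varepsilon_{t+1}=\varepsilon_t/(\gamma(1+1/\ell))$ when $t$ is a payout layer. Every step pays $(1-\gamma)/2$. A payout layer pays an additional $\varepsilon_t(2p-1)$.

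We have $\gamma^\ell\ge1/2$ and $\gamma^\ell(1+1/\ell)\ge1+1/(2\ell)$. Hence $\varepsilon_t\le(1-\gamma)/2$ for all $t$, and rewards lie in $[0,1-\gamma]$. Also $\varepsilon_{\mathcal T}\le2^{-L}(1-\gamma)/2$.

### F.2 The Assumptions Hold

**Coverage.** After an entry layer, $\xi=p$ and $\omega=c$ throughout the stage, so $v=y$ at its payout. During such a stage, $\max(|y|,2)$ never exceeds its value at entry. An initial incomplete stage increases $|y|$ by at most 3.

Thus, under any policy, $|y|\le|y_0|+3$, where $y_0\sim m$ is the level at the start or at the latest restart. Since $\Pr(|y_0|\ge j)\le2^{-j}$, the conditional probability of level $y$ given the layer is at most $2^{3-|y|}\le32m(y)$.

The layer remains uniform, and the state is uniform given its layer and labels. The state density is therefore at most $32\cdot16=512$ at every time.

For a backward call, draw $(s,a)$ from its conditional law given $s'$ under $\mu$ and $P$. Let $w\le512$ be the one-step density at $s'$. This satisfies (2).

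**Approximation.** Define
$$g(s,a)=\frac12+\varepsilon_t\cdot\begin{cases}y&\text{at entry layers,}\\y+2\xi\,\mathbf 1\{a=\omega\}-1&\text{at lock layers,}\\y+2\xi-1&\text{at payout layers.}\end{cases}$$

Direct substitution gives $Tg=g$ at entry and lock layers. At a non-final payout layer without clipping, $\mathbb Ey'=(1+1/\ell)v$. Hence $Tg=\frac12+\varepsilon_t(2p-1+v)=g$ there as well.

Clipping requires $|y|\ge L-2$, which has probability at most $4\cdot2^{-L}$ under $\nu$, and it changes $Tg$ by at most 1. At the final layer, $m$ has mean zero, so $|Tg-g|\le\ell\varepsilon_{\mathcal T}\le2^{-L}$. Therefore
$$\mathbb E_\nu\max_a|Tg-g|\le5\cdot2^{-L}.\tag{8}$$

Inequality (7) bounds $(Q^*-g)_+$. The same argument with the greedy policy of $g$ bounds $(g-Q^*)_+$. Together they give $\|Q^*-g\|_1\le10HC\,2^{-L}$, which is negligible.

**Weight norm.** The function $g-\frac12$ is a sum of $\operatorname{poly}(L)$ terms with coefficients of magnitude at most 1. Each term is a product of a layer indicator, an action indicator and an interval indicator of $b-\langle\mathbf k_t,\mathbf x\rangle$.

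Expand each indicator in the characters of its cyclic group. The first two expansions have total coefficient weight 1, and the third has weight $O(\log N)$. After reducing phases modulo $2\pi$, each product of characters has the form $e^{\mathrm i(u^\top s+b(a))}$. Taking real parts expresses $g$ as a combination, of total weight $\operatorname{poly}(L)$, of functions $\cos(u^\top s+b(a))$ with $\|u\|_1+\max_a|b(a)|\le Z$, where $Z=O(d+\mathcal T)$.

Each cosine is evaluated at finitely many points of $[-Z,Z]$. Its piecewise linear interpolant has initial slope at most 1 and total slope variation at most $2Z$. It is therefore a ReLU network of weight norm $O(Z^2)$. Thus $g\in\mathcal N_B$ with $B=\operatorname{poly}(n)$.

### F.3 An Efficient Learner Does Not Collect the Prize

Consider the following experiment on a random member of the family. Run the learner, and then run its policy for one stage from a uniform state of layer 1. The experiment *succeeds* if the payout shows $p=1$. It takes polynomial time and makes $J=\operatorname{poly}(n)$ forward calls. We show that it succeeds with negligible probability.

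First we sample the tag classes lazily. Each returned tag is a uniform unused tag and is given its prescribed class. Each tag first seen in a query is given a uniform class. At most $2J$ tags are seen and each true class has size $2^L$, so this changes the experiment by $O(J^22^{-L})$ in total variation.

Let $\mathcal H_t$ be this lazy experiment with two changes:

- calls at layers $t$ and above return uniform ciphertexts;
- entry layers $t$ and above set $p'=0$.

Calls at those layers then use no keys, because their rewards and next tag classes depend only on the layer, the tag, the action and fresh randomness. The experiment $\mathcal H_{\mathcal T}$ is the lazy experiment itself, and $\mathcal H_1$ never succeeds. We pass from $\mathcal H_t$ to $\mathcal H_{t-1}$ in two steps.

**Replacing ciphertexts.** In $\mathcal H_t$, the key $\mathbf k_t$ is used only to generate the ciphertexts returned by calls at layer $t-1$. A reduction chooses all the other keys itself. To generate a ciphertext for an interval $I$, it takes a challenge sample and adds a uniform element of $I$ to the last component.

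Every interval has length at least $2^{2L-4}$. For LWE samples, the result is therefore within total variation $2^{4-L}$ of the correct distribution. For uniform samples, it is uniform. By the LWE assumption, making these ciphertexts uniform has a negligible effect.

**Removing prizes.** If $t-1$ is an entry layer, we must also set $p'=0$ there. Couple the two experiments by using the same tags and the same bits $c$. The tags returned at this entry layer, together with their descendants in the stage, form a forest.

The two views agree until a payout call is made on a tag in this forest whose $L$ ancestral actions all matched their bits $c$. In the experiment with $p'=0$, those bits have no effect on the view: every prize in the forest is zero, and the ciphertexts no longer encode $\omega$. The event thus has probability at most $J2^{-L}$.

There are $O(L^3)$ hybrids, so the original experiment succeeds with negligible probability.

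### F.4 Suboptimality

Let $V_g=\max_ag(\cdot,a)$. For any policy $\pi$, telescoping gives
$$V^\pi(\nu)=\mathbb E_\nu V_g+\sum_{i\ge0}\gamma^i\,\mathbb E\big[(Tg-g)(s_i,a_i)\big]-\sum_{i\ge0}\gamma^i\,\mathbb E\big[V_g(s_i)-g(s_i,a_i)\big].$$
The first sum is negligible by (8) and coverage. The second has nonnegative terms and vanishes for the greedy policy of $g$. Up to a negligible error, the second sum is therefore a lower bound on $V^*(\nu)-V^\pi(\nu)$.

A trajectory starts in layer 1 with probability $1/\mathcal T$. It then has $y\ge0$ with probability at least $1/2$, and enters the lock with $\xi=p=1$. By Appendix F.3, the learned policy loses this prize except with negligible probability. If its first wrong action occurs at time $i$, the contribution to the second sum is $2\gamma^i\varepsilon_{i+1}=2\varepsilon_1$.

The expected suboptimality, averaged over the family, is thus at least
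$$\frac{\varepsilon_1}{\mathcal T}-n^{-\omega(1)}=\Omega(L^{-5})=\Omega(\log^{-10}n).$$
Some member of the family attains at least this average. ∎
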